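\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CVX}{\mathrm{CVX}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Solving Every Fixed-Size Training Problem\\ up to Its NP-Hardness Threshold by Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

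\begin{document}
\maketitle

\begin{abstract}
Training a neural network is NP-hard even when the network has three nodes. How well a given architecture can be trained in polynomial time has been known only for a few special losses. Li, Song and Zhou made exponential regression convex by attaching a quadratic regularizer to each row. We prove that a semidefinite relaxation, whose dual makes the best choice of similar but signed regularizers, is optimal among all polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$. The result holds for every architecture of fixed size and every loss, under mild regularity conditions, and the learner may be larger than the network it competes with.

Formally, the task is to minimize $\frac1n\sum_{i=1}^n\ell_{y_i}(A_iX,\psi)$ over a first layer $X\in\R^{d\times k}$ and a constant number of further parameters $\psi$. We are promised that a benchmark network with polynomially bounded activations has risk at most $c$. We define a curve $S$ by a Gaussian variational formula. For all but countably many $c$, separating this promise from optimal risk above $s$ takes polynomial time if $s>S(c)$ and is NP-hard if $s<S(c)$. We then evaluate the curve in three cases. On data fitted exactly by two ReLUs, it is NP-hard to beat the constant predictor with any fixed architecture. For quadratic networks of width $k$, the threshold is $(2+kc)/(k+2)$. Within a broad class of M-estimators, every non-convex one is NP-hard to approximate.
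\end{abstract}

\section{Introduction}

Modern machine learning models are trained by minimizing a non-convex empirical risk. Exact minimization is NP-hard for very small networks \cite{br92,sim02}, and several approximate versions are NP-hard too \cite{bb02,gkmr21}. Convex surrogates and semidefinite relaxations give positive guarantees for particular models \cite{ggks23,kp24}. The two sides are known to meet only in isolated cases, such as noisy halfspaces \cite{gr09} and intersections of two halfspaces \cite{ks11}. For constraint satisfaction over a finite domain the picture is far more complete, since one semidefinite program is optimal for every problem under the Unique Games Conjecture \cite{rag08}. We ask the corresponding question for training.
\begin{center}
\emph{For a given architecture and loss, what risk can be guaranteed in polynomial time?\\ Does one algorithm attain it for all of them?}
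\end{center}

Our answer, in its convexification form, resembles the work of Li, Song and Zhou \cite{lsz23} on $\|f(Ax)-b\|_2^2$ for $f\in\{\exp,\cosh,\sinh\}$. The Hessian of this objective has the form $A^\top DA$ with $D$ diagonal. They add the regularizer $\|\diag(w)Ax\|_2^2$, which is built from the same rows, so convexity can be repaired one row at a time. The price is a change in the objective.

We let the row weights take both signs, so that rows with spare curvature lend it to rows that lack it. If the total regularizer is negative semidefinite, we can add it, replace each row's loss by its convex envelope, and subtract it again. The result is a convex lower bound on the original risk. We call the best bound of this kind $\CVX$.

More precisely, an example is a matrix $A_i\in\Q^{r\times d}$ with a label $y_i$, and the learner minimizes
\begin{align*}
L_\ell(X,\psi):=\frac1n\sum_{i=1}^n\ell_{y_i}(A_iX,\psi),\qquad X\in\R^{d\times k},\quad\psi\in\R^p.
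\end{align*}
Here $r,k,p$ are constants, while $n$ and $d$ grow. A fully connected network has $r=1$, first layer $X$, and all biases and later layers in $\psi$. Larger $r$ allows weight sharing and softmax regression on $r$ tokens. We write $\OPT_\ell$ for the infimum of $L_\ell$.

The learner competes with a benchmark model $u$ of the same form. The choice $u=\ell$ is proper training, and a smaller $u$ describes over-parameterization. We write $\OPT_u^B$ for the least benchmark risk when each $A_iX$ and the remaining parameters have norm at most $B$. The number $B$ is given in unary.

\subsection{Our Results}

The curve $S$ is given in Definition~\ref{def:test}. It is non-decreasing, so it agrees with its right limit $S^+$ outside a countable set. The conditions \emph{tame} and \emph{regular} are defined in Section~\ref{sec:models}. Both hold for ReLU, sigmoid and polynomial networks with the square or cross-entropy loss and bounded labels.

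\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Fix a regular benchmark $u$ and a tame learner $\ell$. On every data set,
\begin{align*}
\CVX\le\OPT_u^B\qquad\text{and}\qquad\OPT_\ell\le S^+(\CVX).
\end{align*}
Distinguishing $\OPT_u^B\le c$ from $\OPT_\ell>s$ takes polynomial time if $s>S^+(c)$. It is NP-hard if $s<S(c)$, even for constant $B$.
\end{theorem}

When $s>S^+(c)$, Algorithm~\ref{alg:main} reduces the search for a solution to a problem with a constant number of variables. It solves that problem in polynomial time if $\ell$ is piecewise polynomial or regularized.

\begin{algorithm}[!ht]\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ConvexifyAndRound}{$(A_i,y_i)_{i\in[n]},B,s,\delta$} \Comment{Theorem~\ref{thm:informal}}
\State Solve the dual of $\CVX$ to get a mean $\mu$ and a covariance $\Sigma$ \Comment{Lemma~\ref{lem:compute}}
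\For{$O(\log(1/\delta))$ rounds}
\State Draw matrices $\Gamma_1,\dots,\Gamma_J\sim\mathcal N(0,\Sigma)$ \Comment{$J$ is a constant}
\State $\mathcal V\gets$ the span of the columns of $\mu,\Gamma_1,\dots,\Gamma_J$ \Comment{Lemma~\ref{lem:round}}
\State Search for $(X,\psi)$ of risk at most $s$ with the columns of $X$ in $\mathcal V$
\EndFor
\State \Return any solution found
\EndProcedure
\end{algorithmic}
\end{algorithm}

We do not have a closed form for $S$ in general, but short calculations give the following.

\begin{corollary}[Informal version of Corollary~\ref{cor:formal}]\label{cor:informal}
\leavevmode
\begin{itemize}
\item Suppose that a sum of two ReLUs fits the data exactly. For every fixed tame architecture, it is NP-hard to beat the best constant predictor by $\epsilon$ in square loss.
\item Suppose that a quadratic network has risk $c<1$ on labels in $[0,1]$. The threshold for a quadratic network of width $k$ is exactly $(2+kc)/(k+2)$.
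\item Every non-convex M-estimator whose loss is continuous, tame and tends to its supremum at infinity is NP-hard to approximate. Exponential regression with $w_i^2\ge\lambda b_i^2$ is convex for $\lambda\ge1/8$ and NP-hard to approximate for every $\lambda<1/8$.
\end{itemize}
\end{corollary}

\subsection{Related Work}

\paragraph{Hardness of training.}
Bartlett and Ben-David \cite{bb02} proved additive inapproximability for small threshold and sigmoid networks. Goel, Klivans, Manurangsi and Reichman \cite{gkmr21} showed that fitting two ReLUs exactly is NP-hard. Clarkson, Wang and Woodruff \cite{cww19} showed that Tukey regression is NP-hard to approximate. The closest precursor of our result on two ReLUs is due to Khot and Saket \cite{ks11}: it is hard to weakly learn an intersection of two halfspaces by a Boolean function of constantly many halfspaces. Our learner may use the real values of its linear forms as well as their signs. Like theirs, our hardness result concerns learners of fixed size.

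\paragraph{Optimal inapproximability.}
Raghavendra's theorem \cite{rag08} is the model for ours. It does not cover our setting, where the variables are real and each term depends on dense linear forms. We do not use the Unique Games Conjecture or its announced proof \cite{oai26}. Our reduction builds on Guruswami, Raghavendra, Saket and Wu \cite{grsw16} and on Bri\"et, Regev and Saket \cite{brs17}. They combine Smooth Label Cover \cite{kho02}, linear consistency constraints and a central limit theorem to get tight bounds for specific norm problems. Random splitting of the projected labels appears, for example, in \cite{gs23}.

The reductions of \cite{grsw16,brs17} decode the large coordinates of one normalized vector. A network has several weight vectors of unbounded scale, and its later layers can expose any linear combination of them. The combination with a large coordinate may differ from vertex to vertex. We handle this by decoding from leverage scores and by testing a random half of the rows on an edge.

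\paragraph{Convexification.}
Our row-wise regularizers resemble those of \cite{lsz23}. Choosing a quadratic perturbation by semidefinite programming is classical in quadratic optimization \cite{bep09}, and so is Gaussian rounding \cite{gw95}. Our upper bound for quadratic networks is the usual Gaussian rank reduction \cite{syz08}. What is new here is that one relaxation and one rounding scheme are optimal for every loss.

\paragraph{Roadmap.}
Section~\ref{sec:preli} gives definitions and cited tools. Section~\ref{sec:cvx} analyzes the algorithm, and Section~\ref{sec:hard} proves hardness. Section~\ref{sec:examples} evaluates the threshold for three families. Section~\ref{sec:main} assembles the main result.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:models} defines the models, and Section~\ref{sec:curve} defines the curve $S$. Section~\ref{sec:tools} lists the facts that we use without proof.

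\subsection{Notations}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$. When we take norms, inner products or covariances, we identify a matrix with the vector of its entries. Thus $\|\cdot\|$ is the Euclidean or Frobenius norm. A \emph{rational law} is a distribution on finitely many rational points with rational probabilities. The models and the numbers $c,s$ are fixed, and hidden constants may depend on them.

\subsection{Models}\label{sec:models}

Labels come from a set $Y$ of rational vectors. The learner and the benchmark are families of functions
\begin{align*}
\ell_y:\R^{r\times k}\times\R^{p}\to\R_{\ge0},\qquad u_y:\R^{r\times k_0}\times\R^{p_0}\to\R_{\ge0},\qquad y\in Y.
\end{align*}
We call their second arguments $\psi$ and $\phi$, and we set $J:=k_0k$.

\begin{definition}[Tame]
A Borel set $\Omega$ is $N$-tame if, for every affine subspace $\mathcal A$, both $\mathcal A\cap\Omega$ and $\mathcal A\setminus\Omega$ have at most $N$ connected components. The learner is tame if, for some $N$, all sets $\{z:\ell_y(z,\psi)>\vartheta\}$ are $N$-tame.
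\end{definition}

Any loss given by a fixed formula in arithmetic operations, $\exp$, $\log$ and comparisons is tame. Indeed, the real exponential field is o-minimal \cite{wil96}, and the sets in a definable family have a bounded number of components \cite[Chapter 3]{vdd98}. Tame losses may be unbounded or discontinuous.

\begin{definition}[Regular]
The model $u$ is regular if there is a polynomial $P$ such that the following holds for all $y$ and all $B\ge1$. On $\{\|z\|\le B,\|\phi\|\le B\}$ the function $\log(1+u_y)$ is $P(B)$-Lipschitz. At rational points of this set, $u_y$ can be evaluated within $\delta$ in time polynomial in $B$, $1/\delta$ and the input length.
\end{definition}

The logarithm lets this definition include the exp, cosh and sinh losses of \cite{lsz23}.

\subsection{The Threshold Curve}\label{sec:curve}

\begin{definition}[Tests and threshold]\label{def:test}
A test is a finite list $\T=((y_t,\nu_t))_{t\in[T]}$ of labels and rational laws on $\R^{r\times k_0}$. It has \emph{cost at most $c$} if some $\phi$ satisfies
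\begin{align*}
\frac1T\sum_{t=1}^T\E_{Z\sim\nu_t}[u_{y_t}(Z,\phi)]\le c.
\end{align*}
Let $m_t$ be the mean of $\nu_t$. Let $G_{t,1},\dots,G_{t,J}$ be independent centered Gaussian matrices with the covariance of $\nu_t$. Define
\begin{align*}
\val_K(\T):=\inf_{\alpha,\beta_1,\dots,\beta_J\in\R^{k_0\times k},\ \psi\in\R^p}\ \frac1T\sum_{t=1}^T\E\Big[\min\Big\{K,\ \ell_{y_t}\Big(m_t\alpha+\sum_{l=1}^JG_{t,l}\beta_l,\ \psi\Big)\Big\}\Big]
\end{align*}
and $\val(\T):=\sup_{K>0}\val_K(\T)$. Finally, let
\begin{align*}
S(c):=\sup\{\val(\T):\T\text{ has cost at most }c\},\qquad S^+(c):=\lim_{\epsilon\downarrow0}S(c+\epsilon).
\end{align*}
\end{definition}

In a test, the benchmark sees a true sample of $\nu_t$. The learner sees only a linear combination of the mean and of Gaussian noise with the correct covariance.

\subsection{Basic Tools}\label{sec:tools}

Given a family $x_1,\dots,x_R\in\R^J$, form the matrix with these rows. Let the columns of $U$ be an orthonormal basis of its column space, and let $U_j$ be the $j$-th row of $U$, written as a column vector. The \emph{leverage score} of $x_j$ is $\sigma_j:=\|U_j\|^2$.

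\begin{fact}\label{fac:lev}
Leverage scores have the following properties.
\begin{itemize}
\item Part 1. $\sum_j\sigma_j\le J$.
\item Part 2. $\sigma_j=\max\{\langle x_j,g\rangle^2:\sum_i\langle x_i,g\rangle^2\le1\}$. Hence enlarging the family does not increase any score.
\item Part 3. If $\sum_{j\in\mathcal I}U_jU_j^\top\succeq I/4$, then the score of $x_j$ within the subfamily $\mathcal I$ is at most $4\sigma_j$.
\end{itemize}
\end{fact}

\begin{fact}[\cite{gls88}, see also \cite{dv16}]\label{fac:sdp}
Consider a rational semidefinite program with a given rational feasible point. Suppose that, inside the affine space defined by the equality constraints, the feasible set contains the ball of radius $a_1$ about this point and lies in the ball of radius $a_2$. Then an exactly feasible rational point whose value is within $\eta$ of the optimum can be found in time polynomial in the input length, $\log(a_2/a_1)$ and $\log(1/\eta)$.
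\end{fact}

A Label Cover instance is a regular graph $(V,E)$ with maps $\pi_{e,v},\pi_{e,w}:[R]\to[R']$ for each edge $e=(v,w)$. A labeling $\lambda:V\to[R]$ satisfies $e$ if $\pi_{e,v}(\lambda(v))=\pi_{e,w}(\lambda(w))$.

\begin{fact}[Smooth Label Cover, \cite{kho02,grsw16}, as stated in {\cite[Theorem 2.1]{brs17}}]\label{fac:slc}
For every $\zeta>0$ there is an integer $\Delta$ such that, for every $\gamma>0$, there are constants $R,R'$ with the following property. It is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a $\zeta$ fraction. This holds for instances in which
\begin{itemize}
\item every set $\pi_{e,v}^{-1}(\kappa)$ has at most $\Delta$ elements, and
\item $\Pr_{e\ni v}[\pi_{e,v}(i)=\pi_{e,v}(j)]\le\gamma$ for every vertex $v$ and all $i\ne j$.
\end{itemize}
\end{fact}

\section{Convexification}\label{sec:cvx}

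Section~\ref{sec:cvx:def} defines the bound $\CVX$, and Section~\ref{sec:cvx:dual} finds its dual. Section~\ref{sec:cvx:compute} solves the dual in polynomial time. Section~\ref{sec:cvx:round} rounds the solution. The benchmark is regular throughout this section.

\subsection{Definitions}\label{sec:cvx:def}

Write $x\in\R^D$, with $D=dk_0$, for the entries of a benchmark first layer $X$. Write $\A_ix$ for the entries of $A_iX$. Deleting linearly dependent columns of the stacked data matrix does not change the attainable tuples $(A_iX)_i$. We therefore assume $\sum_i\A_i^\top\A_i\succ0$.

Let $\mathcal B_i$ be the ball of radius $B$ about $0$ in the range of $\A_i$. The convex envelope of a continuous function $f$ on $\mathcal B_i$ is
\begin{align*}
\env_i[f](z):=\min\{\E[f(Z)]:Z\in\mathcal B_i,\ \E[Z]=z\}.
\end{align*}
It equals $+\infty$ outside $\mathcal B_i$.

\begin{definition}[Convexified risk]
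Symmetric matrices $W=(W_1,\dots,W_n)$ are \emph{admissible} if $\sum_i\A_i^\top W_i\A_i\preceq0$. With $q_i(z):=z^\top W_iz$, define
\begin{align*}
F_{W,\phi}(x):=\frac1n\sum_{i=1}^n\Big(\env_i[u_{y_i}(\cdot,\phi)+q_i](\A_ix)-q_i(\A_ix)\Big).
\end{align*}
Let $\CVX_\phi:=\sup_{W\text{ admissible}}\min_xF_{W,\phi}(x)$ and $\CVX:=\inf_{\|\phi\|\le B}\CVX_\phi$.
\end{definition}

For admissible $W$ the function $-\sum_iq_i(\A_ix)$ is convex, so $F_{W,\phi}$ is convex. Since $\env_i[f]\le f$ on $\mathcal B_i$, we have
\begin{align}\label{eq:lower}
\CVX\le\OPT_u^B.
\end{align}

\subsection{Dual of the Convexified Risk}\label{sec:cvx:dual}

\begin{definition}[Moment solution]
A moment solution consists of $\mu\in\R^D$, $\Sigma\succeq0$ and laws $\nu_1,\dots,\nu_n$ such that $\nu_i$ has mean $\A_i\mu$ and covariance $\A_i\Sigma\A_i^\top$. Its cost at $\phi$ is $\frac1n\sum_i\E_{\nu_i}[u_{y_i}(Z,\phi)]$.
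\end{definition}

\begin{lemma}\label{lem:dual}
$\CVX_\phi$ is the least cost at $\phi$ of a moment solution in which each $\nu_i$ is supported on $\mathcal B_i$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the set of tuples $\nu=(\nu_i)_i$ of laws on the sets $\mathcal B_i$ whose means equal $(\A_i\mu)_i$ for some $\mu$. This set is convex and weakly compact, and $\mu$ is a continuous affine function of $\nu$. Define
\begin{align*}
\Phi(\nu,W):=&~\frac1n\sum_i\E_{\nu_i}[u_{y_i}(Z,\phi)+q_i(Z)]-\frac1n\mu^\top\Big(\sum_i\A_i^\top W_i\A_i\Big)\mu\\
=&~\frac1n\sum_i\E_{\nu_i}[u_{y_i}(Z,\phi)]+\frac1n\sum_i\langle W_i,\Cov(\nu_i)\rangle.
\end{align*}
The first line shows that $\Phi$ is continuous and convex in $\nu$ for admissible $W$. It is also affine in $W$. Hence
\begin{align*}
\CVX_\phi=\sup_W\min_{\nu\in\mathcal P}\Phi(\nu,W)=\min_{\nu\in\mathcal P}\sup_W\Phi(\nu,W),
\end{align*}
where the first step uses the definition of $\env_i$ and the second is the minimax theorem \cite{sio58}.

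The admissible tuples form the polar cone of $\mathcal K:=\{(\A_i\Sigma\A_i^\top)_i:\Sigma\succeq0\}$. The cone $\mathcal K$ is closed because $\sum_i\A_i^\top\A_i\succ0$. By the bipolar theorem, $\sup_W\sum_i\langle W_i,\Cov(\nu_i)\rangle$ is $0$ if $(\Cov(\nu_i))_i\in\mathcal K$ and is $+\infty$ otherwise.
\end{proof}

\subsection{Solving the Dual}\label{sec:cvx:compute}

The learner's weights are unbounded and could magnify any error in the moments. We therefore need the moments to match exactly.

\begin{lemma}\label{lem:compute}
Let $\epsilon\in(0,1)$. In time polynomial in the input length, $B$ and $1/\epsilon$, we can compute a rational $\phi$ and a moment solution such that
\begin{itemize}
\item $\mu$, $\Sigma$ and the laws $\nu_i$ are rational, and
\item the cost $v$ at $\phi$ satisfies $1+v\le(1+\epsilon)(1+\CVX)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta$ be a small constant multiple of $\epsilon$. Choose a rational, inverse-polynomial $h\le1/4$ with $3hP(B+1)\le\eta$. Within radius $B+1$, moving the arguments of $u_y$ by at most $3h$ changes $1+u_y$ by a factor of at most $e^\eta$.

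Let $\mathcal N_i$ be a rational $h$-net of $\mathcal B_i$ that contains $0$, lies in the range of $\A_i$, and has norms at most $B+h$. Projecting a grid onto the range gives such a net of polynomial size. We also take an $h$-net of $\{\|\phi\|\le B\}$. We solve the following program for each $\phi$ in this net and keep the best result.

{\bf The program.} Let $Q_{i,z}$ be the symmetric matrix with $\binom1x^\top Q_{i,z}\binom1x=\|\A_ix-z\|^2-h^2$. The variables are symmetric matrices $M$ and $M_{i,z}$ indexed by $\{0\}\cup[D]$. We minimize $\frac1n\sum_i\sum_{z\in\mathcal N_i}(M_{i,z})_{00}\,u_{y_i}(z,\phi)$ subject to
\begin{align*}
M_{00}=1,\qquad\sum_{z\in\mathcal N_i}M_{i,z}=M,\qquad M_{i,z}\succeq0,\qquad\langle M_{i,z},Q_{i,z}\rangle\le0.
\end{align*}

{\bf Its value.} Take any $\|\phi'\|\le B$ and an optimal moment solution for $\phi'$ from Lemma~\ref{lem:dual}. Let $C_i:=\A_i\Sigma\A_i^\top$ and $F_i:=\Sigma\A_i^\top C_i^{+}$, where $C_i^+$ is the pseudoinverse. For independent $Z\sim\nu_i$ and $g\sim\mathcal N(0,\Sigma)$, set
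\begin{align*}
x_i:=\mu+F_i(Z-\A_i\mu)+(I-F_i\A_i)g.
\end{align*}
The matrix $\A_iF_i$ projects onto the range of $C_i$, so $\A_ix_i=Z$ almost surely. Since $F_iC_iF_i^\top=F_i\A_i\Sigma$, the vector $x_i$ has mean $\mu$ and covariance $\Sigma$.

Let $M_{i,z}$ be the expectation of $\binom1{x_i}\binom1{x_i}^\top$ times the indicator that $z$ is the net point nearest to $Z$, with ties broken in a fixed way. These matrices are feasible. Use them with the net point $\phi$ nearest to $\phi'$. As $\phi'$ was arbitrary, the best optimum $v_0$ among our programs satisfies $1+v_0\le e^\eta(1+\CVX)$.

{\bf Solving it.} We check the hypotheses of Fact~\ref{fac:sdp}. Let $M'$ be the lower right block of $M$. The constraints give $\tr(\A_iM'\A_i^\top)\le(B+1)^2$ for every $i$. Since $\sum_i\A_i^\top\A_i\succ0$ and $M_{i,z}\preceq M$, the feasible set has radius $2^{\poly}$.

For an interior point, pick rational $x_{i,z}$ with $\A_ix_{i,z}=z$. Pick $a>0$ with $a\|\A_i\|^2\le h^2/2$ for all $i$. The matrix $Y(x):=\binom1x\binom1x^\top+\diag(0,aI)$ is positive definite, and $\langle Y(x),Q_{i,z}\rangle\le-h^2/2$ whenever $\A_ix=z$. Set
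\begin{align*}
M=Y(0),\qquad M_{i,z}=a'Y(x_{i,z})\ \text{ for }z\ne0,\qquad M_{i,0}=M-\sum_{z\ne0}M_{i,z}.
\end{align*}
For a small enough $a'=2^{-\poly}$, all inequalities hold with margin $2^{-\poly}$.

We round the objective coefficients to within $\eta$ and apply Fact~\ref{fac:sdp}. We then mix the output with a $2^{-\poly}$ fraction of the interior point. This gives a rational feasible point of value $v_0+O(\eta)$ in which every $M_{i,z}$ is positive definite.

{\bf Extracting the laws.} Read $\mu$ and $\Sigma$ from the moment matrix $M$. Similarly, $M_{i,z}/(M_{i,z})_{00}$ prescribes a rational mean $\bar z$ and a rational covariance $C$ for $\A_ix$. The last constraint says that $\|\bar z-z\|^2+\tr C\le h^2$.

Gaussian elimination gives $C=\sum_l\lambda_lv_lv_l^\top$ with rational $\lambda_l\ge0$ and rational $v_l$. Rescale so that $h\le\|v_l\|\le2h$. Then $\sum_l\lambda_l\le\tr C/h^2\le1$. Put mass $\lambda_l/2$ on each of $\bar z\pm v_l$ and the remaining mass on $\bar z$. This rational law has mean $\bar z$ and covariance $C$, and it is supported within $3h$ of $z$.

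Let $\nu_i$ be the mixture of these laws with weights $(M_{i,z})_{00}$. Because $\sum_zM_{i,z}=M$, we obtain a moment solution. Its cost satisfies $1+v\le e^\eta(1+v_0+O(\eta))\le(1+\epsilon)(1+\CVX)$.
\end{proof}

\subsection{Rounding}\label{sec:cvx:round}

\begin{lemma}\label{lem:round}
Suppose that the following conditions hold.
\begin{itemize}
\item The learner is tame.
\item $(\mu,\Sigma,(\nu_i)_i)$ is a rational moment solution, and $\T:=((y_i,\nu_i))_{i\in[n]}$.
\item $\val(\T)<s'<s$ for constants $s',s$.
\end{itemize}
View $\mu$ and independent $\Gamma_1,\dots,\Gamma_J\sim\mathcal N(0,\Sigma)$ as $d\times k_0$ matrices, and let $\mathcal V$ be the span of their columns. Then we have the following.
\begin{itemize}
\item Part 1. With probability at least $1-s'/s$, some $(X,\psi)$ with the columns of $X$ in $\mathcal V$ has $L_\ell(X,\psi)<s$. In particular, $\OPT_\ell\le\val(\T)$.
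\item Part 2. The same event has probability at least $(1-s'/s)/2$ for rational samples drawn in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Let $K:=ns$. Choose $\alpha,\beta_l,\psi$ for which the average in the definition of $\val_K(\T)$ is below $s'$. Let $X:=\mu\alpha+\sum_l\Gamma_l\beta_l$, whose columns lie in $\mathcal V$. The matrix $A_iX$ has exactly the law of $m_i\alpha+\sum_lG_{i,l}\beta_l$. Hence
\begin{align}\label{eq:round}
\E\Big[\frac1n\sum_i\min\{K,\ell_{y_i}(A_iX,\psi)\}\Big]<s'.
\end{align}
By Markov's inequality, the average is below $s$ with probability at least $1-s'/s$. In that event every term is below $ns=K$, so no term is truncated.

{\bf Proof of Part 2.} Write $\Sigma=\sum_{a\in[D]}\lambda_av_av_a^\top$ with rational terms. Then $\Gamma_l=\sum_ag_{l,a}v_a$ for independent $g_{l,a}\sim\mathcal N(0,\lambda_a)$. Replace the $g_{l,a}$ one at a time by rational variables whose distribution functions are uniformly within $\delta$ of theirs.

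With the other variables fixed, the event $\ell_{y_i}(A_iX,\psi)>\vartheta$ is a union of at most $N$ intervals of values of $g_{l,a}$. So each replacement changes the left side of Eq.~\eqref{eq:round} by at most $2NK\delta$. An inverse-polynomial $\delta$ keeps it below $(s+s')/2$, and we finish as in Part 1.
\end{proof}

\section{Hardness}\label{sec:hard}

In this section the learner is tame and the benchmark is arbitrary. Section~\ref{sec:hard:clt} shows that convergence to a Gaussian is uniform over tame sets. Section~\ref{sec:hard:inv} deduces that weights with small leverage scores cannot beat the value of a test. Section~\ref{sec:hard:red} gives the reduction, and Section~\ref{sec:hard:sound} proves its soundness.

\subsection{Uniform Convergence over Tame Sets}\label{sec:hard:clt}

The cube count below is Vitushkin's argument, see \cite{yc04}.

\begin{lemma}\label{lem:clt}
Let random vectors $\Xi_1,\Xi_2,\dots\in\R^q$ converge in distribution to a standard Gaussian $G$. For every $N$ and $\epsilon>0$, all large enough $j$ satisfy
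\begin{align*}
\Pr[\Xi_j\in\Omega]\ge\Pr[G\in\Omega]-\epsilon\qquad\text{for every $N$-tame set }\Omega.
\end{align*}
\end{lemma}
\begin{proof}
Fix a cube that contains $G$ with probability at least $1-\epsilon/3$, and cut it into $M^q$ equal closed cells. Call a face of a cell, of any dimension, \emph{mixed} if it meets both $\Omega$ and its complement. Every mixed cell has a minimal mixed face, and that face has dimension at least one. We claim that the affine hull $\mathcal A$ of a face is the affine hull of at most $4N$ minimal mixed faces.

Suppose that $\dim\mathcal A=1$. The line splits into at most $2N$ intervals, each inside $\Omega$ or its complement. A mixed edge contains one of the fewer than $2N$ break points, and each break point lies in at most two edges.

Suppose that $\dim\mathcal A\ge2$, and let $F$ be a minimal mixed face with hull $\mathcal A$. No facet of $F$ is mixed, and any two facets either meet or both meet a third. So the relative boundary of $F$ lies in one of $\mathcal A\cap\Omega$ and $\mathcal A\setminus\Omega$. The other set meets $F$ and misses its boundary, so it has a whole component in the relative interior of $F$. These interiors are disjoint, so there are at most $2N$ such faces. This proves the claim.

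There are at most $2^q(M+1)^{q-1}$ hulls of positive dimension, and each face belongs to at most $2^q$ cells. Thus $O(NM^{q-1})$ cells are mixed. Their total Gaussian measure is $O(N/M)$, which is below $\epsilon/3$ for a large $M$ independent of $\Omega$.

For large $j$, the sum over all open cells $C$ of $|\Pr[\Xi_j\in C]-\Pr[G\in C]|$ is below $\epsilon/3$. Summing over the cells contained in $\Omega$ completes the proof.
\end{proof}

\subsection{Weights with Small Leverage Scores}\label{sec:hard:inv}

\begin{lemma}\label{lem:invariance}
Let $\T$ be a test and let $s_1<\val(\T)$. There is $\tau_0>0$ with the following property. If a finite family of matrices $X_j\in\R^{k_0\times k}$ has all leverage scores at most $4\tau_0^2$, then every $\psi$ satisfies
\begin{align*}
\frac1T\sum_{t=1}^T\E\Big[\ell_{y_t}\Big(\sum_jZ_{t,j}X_j,\ \psi\Big)\Big]\ge s_1,
\end{align*}
where the $Z_{t,j}\sim\nu_t$ are independent.
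\end{lemma}
\begin{proof}
Choose $K$ and $\epsilon>0$ with $\val_K(\T)-K\epsilon\ge s_1$. Let $U$ be the orthonormal basis that defines the scores, with $J'\le J$ columns. Then $X_j=\sum_{l\le J'}U_{jl}\beta_l$ for some matrices $\beta_l$. Put $\beta_l=0$ for $l>J'$ and $\alpha:=\sum_jX_j$. These parameters do not depend on $t$.

Fix $t$, and write $Z_{t,j}=m_t+\mathcal L(\xi_j)$. Here $\mathcal L$ is linear, and the $\xi_j$ are independent copies of a bounded vector with mean zero and identity covariance. Let $\Xi:=\sum_j\xi_jU_j^\top$. Then
\begin{align*}
\sum_jZ_{t,j}X_j=m_t\alpha+\sum_{l\le J'}\mathcal L(\Xi_{*,l})\beta_l=:\Psi(\Xi),
\end{align*}
where the map $\Psi$ is affine. If $G$ is a standard Gaussian matrix of the same shape as $\Xi$, then $\Psi(G)$ has the law of $m_t\alpha+\sum_lG_{t,l}\beta_l$. When $\Xi$ has no entries the two laws coincide, so assume that it has at least one.

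The preimage of an $N$-tame set $\Omega$ under an affine map is $N$-tame. Indeed, $\mathcal A\cap\Psi^{-1}(\Omega)$ is homeomorphic to the product of $\Psi(\mathcal A)\cap\Omega$ with a Euclidean space, and the same holds for the complement. So all sets $\{g:\ell_{y_t}(\Psi(g),\psi)>\vartheta\}$ are $N$-tame.

Since $U^\top U=I$, the matrix $\Xi$ has identity covariance. It is a sum of independent centered terms of norm $O(\tau_0)$. By the Lindeberg--Feller theorem, it converges in distribution to $G$ along any sequence of families with fixed $J'$ and $\tau_0\to0$. There are finitely many pairs $(t,J')$. Lemma~\ref{lem:clt} therefore gives one $\tau_0$ for which $\Pr[\Xi\in\Omega]\ge\Pr[G\in\Omega]-\epsilon$ holds for all families as in the statement and all $N$-tame $\Omega$. For this $\tau_0$,
\begin{align*}
\E[\ell_{y_t}(\Psi(\Xi),\psi)]\ge&~\int_0^K\Pr[\ell_{y_t}(\Psi(\Xi),\psi)>\vartheta]\,\mathrm d\vartheta\\
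\ge&~\E[\min\{K,\ell_{y_t}(\Psi(G),\psi)\}]-K\epsilon,
\end{align*}
where the first step uses $\ell\ge0$ and the second uses the choice of $\tau_0$. The average over $t$ is at least $\val_K(\T)-K\epsilon\ge s_1$.
\end{proof}

\subsection{Reduction and Completeness}\label{sec:hard:red}

Let $0\le s<S(c)$. Fix a test $\T$ of cost at most $c$, and numbers $s_1$ and $\epsilon\in(0,1/3)$, with
\begin{align*}
s<(1-3\epsilon)s_1\qquad\text{and}\qquad s_1<\val(\T).
\end{align*}
Take $\tau_0$ from Lemma~\ref{lem:invariance}, and choose $0<\tau\le\tau_0$ with $8J\tau^2\le\epsilon$. Define, in this order,
\begin{align*}
\zeta:=\frac{\epsilon\tau^4}{16J^2},\qquad\Delta:=\Delta(\zeta),\qquad\eta:=\Big(\frac{\tau}{4\Delta}\Big)^4,\qquad\gamma:=\frac{\epsilon\eta}{2J^2}.
\end{align*}

Take an instance from Fact~\ref{fac:slc} and let $d:=|V|Rk_0$. A first layer $X$ consists of blocks $X_{v,j}$ with $k_0$ rows each, indexed by $v\in V$ and $j\in[R]$. Consider the constraints
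\begin{align}\label{eq:fold}
\sum_{j\in\pi_{e,v}^{-1}(\kappa)}X_{v,j}=\sum_{j\in\pi_{e,w}^{-1}(\kappa)}X_{w,j}\qquad\text{for all }e=(v,w)\in E,\ \kappa\in[R'].
\end{align}
They say that every column of $X$ lies in a fixed subspace of $\R^d$. Let $\Pi$ be the orthogonal projection onto it. This matrix is rational and can be computed in polynomial time.

\begin{definition}[The data set]\label{def:data}
Generate an example as follows.
\begin{itemize}
\item Pick $t\in[T]$ and $e=(v,w)\in E$ uniformly and independently.
\item For each $\kappa\in[R']$, pick an endpoint $o_\kappa\in\{v,w\}$ uniformly and independently. Call the pairs $(o_\kappa,j)$ with $j\in\pi_{e,o_\kappa}^{-1}(\kappa)$ \emph{active}.
\item Draw an independent $Z_{o,j}\sim\nu_t$ for each active pair. Let $\bar A$ be the matrix with $\bar AX=\sum_{(o,j)\text{ active}}Z_{o,j}X_{o,j}$, and output $(\bar A\Pi,y_t)$.
\end{itemize}
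The data set lists all outcomes, with multiplicities proportional to their probabilities.
\end{definition}

The probabilities have a common denominator of size $O(|E|)$, so the reduction is deterministic and runs in polynomial time.

\begin{lemma}[Completeness]\label{lem:complete}
If a labeling satisfies all edges, then $\OPT_u^B\le c$ for a constant $B$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the labeling. Set $X_{v,j}=I_{k_0}$ if $j=\lambda(v)$, and $X_{v,j}=0$ otherwise. Eq.~\eqref{eq:fold} holds, so $\Pi X=X$. On an edge $(v,w)$ the two labels have the same projection, so exactly one of $(v,\lambda(v))$ and $(w,\lambda(w))$ is active. Hence, given $t$, the matrix $\bar A\Pi X$ has law $\nu_t$. With the $\phi$ that witnesses the cost of $\T$, the risk is at most $c$. Take $B$ to bound $\|\phi\|$ and the supports of all $\nu_t$.
\end{proof}

\subsection{Soundness}\label{sec:hard:sound}

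Fix any learner parameters $(X,\psi)$. Replacing $X$ by $\Pi X$ does not change the risk, so we may assume Eq.~\eqref{eq:fold}. Let $\sigma_{v,j}$ be the leverage score of $X_{v,j}$ in the family $(X_{v,j})_{j\in[R]}$. Define the list $\Lambda_v:=\{j:\sigma_{v,j}\ge\tau^2/4\}$.

\begin{definition}[Good edge]
An edge $e=(v,w)$ is good if $\pi_{e,v}(\Lambda_v)\cap\pi_{e,w}(\Lambda_w)=\emptyset$ and both endpoints $o$ satisfy
\begin{align}\label{eq:clean}
\sum_{i\ne j:\ \pi_{e,o}(i)=\pi_{e,o}(j)}\sigma_{o,i}\,\sigma_{o,j}\le\eta.
\end{align}
\end{definition}

\begin{lemma}\label{lem:good}
If every labeling satisfies less than a $\zeta$ fraction of the edges, then at least a $1-2\epsilon$ fraction of the edges are good.
\end{lemma}
\begin{proof}
By Part 1 of Fact~\ref{fac:lev}, $|\Lambda_v|\le4J/\tau^2$. Label each vertex uniformly from its list, or arbitrarily if the list is empty. An edge whose projected lists intersect is satisfied with probability at least $\tau^4/(16J^2)$. So such edges form at most a $16J^2\zeta/\tau^4=\epsilon$ fraction.

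For a fixed vertex $o$ and a random incident edge, the left side of Eq.~\eqref{eq:clean} has mean at most $\gamma J^2$. By Markov's inequality, Eq.~\eqref{eq:clean} fails at some endpoint for at most a $2\gamma J^2/\eta=\epsilon$ fraction of the edges.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $e=(v,w)$ be good. Let $\bar\sigma_{o,j}$ denote leverage scores in the joint family of all $2R$ blocks of $v$ and $w$. Then we have the following.
\begin{itemize}
\item Part 1. Every $\bar\sigma_{o,j}$ is less than $\tau^2$.
\item Part 2. With probability at least $1-\epsilon$ over $(o_\kappa)_\kappa$, the family of active blocks has all leverage scores at most $4\tau^2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Suppose that $\bar\sigma_{v,j}\ge\tau^2$. The case of $w$ is symmetric. By Part 2 of Fact~\ref{fac:lev}, there is $g$ such that the numbers $a_{o,i}:=\langle X_{o,i},g\rangle$ satisfy $\sum_{o,i}a_{o,i}^2\le1$ and $|a_{v,j}|\ge\tau$. The same fact, applied to each endpoint separately, gives $a_{o,i}^2\le\sigma_{o,i}$. In particular $j\in\Lambda_v$.

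Let $\kappa:=\pi_{e,v}(j)$, and call an index \emph{small} if its score $\sigma_{o,i}$ is at most $\sqrt\eta$. By Eq.~\eqref{eq:clean}, each of $\pi_{e,v}^{-1}(\kappa)$ and $\pi_{e,w}^{-1}(\kappa)$ has at most one index that is not small. In each set, the small indices contribute at most $\Delta\eta^{1/4}=\tau/4$ to $\sum_i|a_{o,i}|$. The index $j$ is not small. Therefore
\begin{align*}
\Big|\sum_{i\in\pi_{e,w}^{-1}(\kappa)}a_{w,i}\Big|=\Big|\sum_{i\in\pi_{e,v}^{-1}(\kappa)}a_{v,i}\Big|\ge\frac{3\tau}4,
\end{align*}
where the first step is Eq.~\eqref{eq:fold} and the second is the triangle inequality. So some $i\in\pi_{e,w}^{-1}(\kappa)$ has $|a_{w,i}|\ge\tau/2$, and then $i\in\Lambda_w$. The projected lists meet at $\kappa$, which contradicts the goodness of $e$.

{\bf Proof of Part 2.} Let $U_{o,j}$ be the rows of an orthonormal basis for the joint family. Put $H_{o,\kappa}:=\sum_{j\in\pi_{e,o}^{-1}(\kappa)}U_{o,j}U_{o,j}^\top$, so that $\sum_{o,\kappa}H_{o,\kappa}=I$. The active rows have Gram matrix
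\begin{align*}
H=\frac12I+\frac12\sum_\kappa\chi_\kappa(H_{v,\kappa}-H_{w,\kappa})
\end{align*}
for independent uniform signs $\chi_\kappa$. We have
\begin{align*}
\E[\|H-I/2\|^2]=&~\frac14\sum_\kappa\|H_{v,\kappa}-H_{w,\kappa}\|^2\\
\le&~\frac14\sum_{o,\kappa}(\tr H_{o,\kappa})^2\\
\le&~\frac14\Big(\sum_{o,j}\bar\sigma_{o,j}^2+2\eta\Big)\\
\le&~J\tau^2/2,
\end{align*}
where the first step uses independence, the second uses $H_{o,\kappa}\succeq0$, the third uses $\bar\sigma_{o,j}\le\sigma_{o,j}$ and Eq.~\eqref{eq:clean}, and the last uses Part 1 together with $\sum_{o,j}\bar\sigma_{o,j}\le J$ and $2\eta\le\tau^2$.

By Markov's inequality, $\|H-I/2\|\le1/4$ except with probability $8J\tau^2\le\epsilon$. In that case $H\succeq I/4$, and Part 3 of Fact~\ref{fac:lev} applies.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If every labeling satisfies less than a $\zeta$ fraction of the edges, then $\OPT_\ell>s$.
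\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:good} and~\ref{lem:edge}, the active blocks have leverage scores at most $4\tau^2$ with probability at least $1-3\epsilon$ over $e$ and $(o_\kappa)_\kappa$. These choices are independent of $t$. Conditioned on any such choice, the expected loss is at least $s_1$ by Lemma~\ref{lem:invariance}. Losses are non-negative, so $L_\ell(X,\psi)\ge(1-3\epsilon)s_1$. This bound exceeds $s$ and does not depend on $(X,\psi)$.
\end{proof}

\section{Three Thresholds}\label{sec:examples}

We now evaluate Definition~\ref{def:test}. Section~\ref{sec:relu} treats two ReLUs, Section~\ref{sec:quad} treats quadratic networks, and Section~\ref{sec:mest} treats M-estimators.

\subsection{Two ReLUs}\label{sec:relu}

\begin{lemma}\label{lem:relu}
Let $r=1$, $Y=\{0,1\}$ and $u_y(z)=(\ReLU(z_1)+\ReLU(z_2)-y)^2$. Let $\ell_y(z,\psi)=(f_\psi(z)-y)^2$ be tame, where $f_\psi:\R^k\to\R$. Then $S(0)\ge1/4$, and this is witnessed by tests with balanced labels.
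\end{lemma}
\begin{proof}
For a large integer $a$ and each $y\in\{0,1\}$, let $\nu_y$ be uniform on
\begin{align*}
(y,-a-y),\qquad(y,-3a-y),\qquad(-a-y,y),\qquad(-3a-y,y).
\end{align*}
The test $((0,\nu_0),(1,\nu_1))$ has cost $0$. Both laws have mean exactly $(-a,-a)$. As $a\to\infty$, both matrices $\Cov(\nu_y)/a^2$ tend to the positive definite matrix $\left(\begin{smallmatrix}3/2&-1\\-1&3/2\end{smallmatrix}\right)$. So the total variation distance $\delta_a$ between $(G_{0,l})_{l\le J}$ and $(G_{1,l})_{l\le J}$ tends to $0$.

For every $\alpha$ and $(\beta_l)_l$, the learner's inputs under the two labels are therefore within $\delta_a$ in total variation. Every real number $f$ satisfies $\min\{1,f^2\}+\min\{1,(f-1)^2\}\ge1/2$. Hence $\val_1\ge1/4-\delta_a$.
\end{proof}

\subsection{Quadratic Networks}\label{sec:quad}

\begin{lemma}\label{lem:quad}
Let $r=1$ and $Y=\Q\cap[0,1]$. Let
\begin{align*}
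u_y(z)=\Big(\sum_{j=1}^{k_0}z_j^2-y\Big)^2,\qquad\ell_y(z,\psi)=\Big(\sum_{j=1}^k\psi_jz_j^2-y\Big)^2.
\end{align*}
Then $S(c)=(2+kc)/(k+2)$ for all $c\in[0,1]$.
\end{lemma}
\begin{proof}
{\bf Upper bound.} Take a test of cost at most $c$, and let $q_t:=\E_{\nu_t}[\|Z\|^2]$. Let the $\beta_l$ run over the $k_0k$ matrix units, and let $\alpha$ have independent standard Gaussian entries. An infimum over $\alpha$ is at most the average over this random choice. The learner's input then has $k$ independent $\mathcal N(0,q_t)$ coordinates. With $\psi_j=1/(k+2)$, the expected loss is
\begin{align*}
\E\Big[\Big(\frac{q_t\chi_k^2}{k+2}-y_t\Big)^2\Big]=\frac{k(q_t-y_t)^2+2y_t^2}{k+2}\le\frac{k\,\E_{\nu_t}[u_{y_t}(Z)]+2}{k+2},
\end{align*}
where the first step uses the first two moments $k$ and $k(k+2)$ of $\chi_k^2$, and the second uses Jensen's inequality and $y_t\le1$. Now average over $t$.

{\bf Lower bound.} Let $c'\in[0,c]$ be rational. Use the label $1$ throughout. Give a $c'$ fraction of the test the law $Z=0$, and give the rest the uniform law on $\pm(1,0,\dots,0)$. The cost is $c'$.

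On the first part the learner's loss is $1$. On the second part its input is a centered Gaussian. Its output therefore has the law of $\sum_{j\le k}\lambda_jg_j^2$ for some $\lambda\in\R^k$ and independent standard Gaussians $g_j$. By Cauchy--Schwarz,
\begin{align*}
\E\Big[\Big(\sum_j\lambda_jg_j^2-1\Big)^2\Big]=\Big(\sum_j\lambda_j-1\Big)^2+2\sum_j\lambda_j^2\ge\min_{a\in\R}\Big\{(a-1)^2+\frac{2a^2}k\Big\}=\frac2{k+2}.
\end{align*}
To remove the truncation, take near-minimizers $\lambda^{(K)}$ of the truncated loss as $K\to\infty$. If they were unbounded, the loss would tend to infinity almost surely along a subsequence. By Fatou's lemma, this is impossible, since $\lambda=0$ has loss $1$. So they have a limit point, and Fatou's lemma gives the same bound in the limit. Thus $\val\ge c'+2(1-c')/(k+2)$. Let $c'\to c$.
\end{proof}

\subsection{Non-Convex M-Estimators}\label{sec:mest}

\begin{lemma}\label{lem:mest}
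Suppose that the following conditions hold.
\begin{itemize}
\item $\rho:\R^{r\times k}\to\R_{\ge0}$ is continuous, and $\rho(z)\to\sup\rho\in(0,\infty]$ as $\|z\|\to\infty$.
\item For some point $o$, the function $g(z):=\frac12(\rho(o+z)+\rho(o-z))$ is not minimized at $0$.
\end{itemize}
Then, for $u(z)=\ell(z)=\rho(o+z)$, there is $c$ with $S(c)>c$.
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^{rk}$, and define
\begin{align*}
s_0:=\lim_{K\to\infty}\ \inf_{C}\ \E[\min\{K,\rho(o+C\xi)\}],
\end{align*}
where $C$ ranges over all square matrices. We claim that $s_0>\inf g$. Take near-minimizers $C_K$.

If a subsequence converges to some $C$, then Fatou's lemma and the symmetry of $\xi$ give $s_0\ge\E[g(C\xi)]$. This exceeds $\inf g$, because $g(0)>\inf g$ and $C\xi$ lies in any neighborhood of $0$ with positive probability. Otherwise $\|C_K\xi\|\to\infty$ almost surely along a subsequence, and Fatou's lemma gives $s_0\ge\sup\rho\ge g(0)>\inf g$.

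Choose a rational $z_1$ with $c:=g(z_1)<s_0$. The test consisting of the uniform law on $\pm z_1$ has cost $c$. Its mean is zero, so the learner's input is a centered Gaussian and the value is at least $s_0$.
\end{proof}

\section{Main Result}\label{sec:main}

We call the learner \emph{piecewise polynomial} if the signs of finitely many rational polynomials in $(y,z,\psi)$ determine which of finitely many such polynomials equals $\ell$. ReLU networks with the square loss are an example. We call it \emph{regularized} if it is regular and $\ell_y(z,\psi)\ge\lambda(\|z\|^2+\|\psi\|^2)$ for a constant $\lambda>0$.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\ell$ be tame and let $c,s\ge0$. In Parts 1--3, assume also that $u$ is regular. Running times are polynomial in the input length and $B$.
\begin{itemize}
\item Part 1. Every data set satisfies $\CVX\le\OPT_u^B$ and $\OPT_\ell\le S^+(\CVX)$.
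\item Part 2. If $s>S^+(c)$, a deterministic polynomial-time algorithm accepts whenever $\OPT_u^B\le c$ and rejects whenever $\OPT_\ell>s$.
\item Part 3. Suppose that $s>S^+(c)$ and $\OPT_u^B\le c$, and that $\ell$ is piecewise polynomial or regularized. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $(X,\psi)$ with $L_\ell(X,\psi)\le s$. Each round takes polynomial time. In the piecewise polynomial case, the output consists of real algebraic numbers.
\item Part 4. If $s<S(c)$, there are a constant $B$ and a polynomial-time reduction from SAT with the following property. Satisfiable formulas give $\OPT_u^B\le c$, and unsatisfiable formulas give $\OPT_\ell>s$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.} The first inequality is Eq.~\eqref{eq:lower}. For every $\epsilon>0$, Lemma~\ref{lem:compute} gives a moment solution whose test $\T$ has cost at most $\CVX+\epsilon$. Lemma~\ref{lem:round} then gives $\OPT_\ell\le\val(\T)\le S(\CVX+\epsilon)$.

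{\bf Proof of Part 2.} Choose $\epsilon\in(0,1)$ with $S(c+3\epsilon)<s$. Run Lemma~\ref{lem:compute} with accuracy $\epsilon/(1+c)$, and estimate the cost $v$ to within $\epsilon/2$. Accept if the estimate is at most a fixed rational number in $[c+1.5\epsilon,c+2\epsilon]$.

If $\OPT_u^B\le c$, then $v\le c+\epsilon$ and we accept. If we accept, then $v\le c+3\epsilon$, and Lemma~\ref{lem:round} gives $\OPT_\ell\le S(c+3\epsilon)<s$.

{\bf Proof of Part 3.} Keep this $\epsilon$, and choose constants with $S(c+3\epsilon)<s'<s''<s$. By Lemma~\ref{lem:round}, each round has constant probability of producing a space $\mathcal V$ that supports a solution of risk below $s''$. Since $\dim\mathcal V\le k_0(J+1)$, only a constant number of variables remain.

If $\ell$ is piecewise polynomial, the risk is a single polynomial on each sign cell of $O(n)$ polynomials of constant degree. With a constant number of variables, we can list the non-empty cells and find a point of risk at most $s$ in polynomial time \cite{bpr06}.

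If $\ell$ is regularized, a solution of risk below $s$ satisfies $\sum_i\|A_iX\|^2\le ns/\lambda$ and $\|\psi\|^2\le s/\lambda$. So $((A_iX)_i,\psi)$ lies in a ball of radius $O(\sqrt n)$ in a space of constant dimension. By regularity, a grid of polynomial size contains a point of risk below $(s''+s)/2$. Evaluating the risk on this grid finds a point of risk at most $s$.

{\bf Proof of Part 4.} Combine Fact~\ref{fac:slc} with Lemmas~\ref{lem:complete} and~\ref{lem:sound}.
\end{proof}

\begin{corollary}[Formal version of Corollary~\ref{cor:informal}]\label{cor:formal}
Let $\epsilon>0$ be a small constant.
\begin{itemize}
\item Part 1. Fix a tame architecture with the square loss, and consider data with balanced labels in $\{0,1\}$. It is NP-hard to distinguish data fitted exactly by a sum of two ReLUs from data with $\OPT_\ell>1/4-\epsilon$. The constant predictor $1/2$ has risk $1/4$.
\item Part 2. In the setting of Lemma~\ref{lem:quad}, let $k\ge k_0$ and suppose that the benchmark attains risk at most $c<1$. Risk $\frac{2+kc}{k+2}+\epsilon$ can be attained in randomized polynomial time, and attaining risk $\frac{2+kc}{k+2}-\epsilon$ is NP-hard.
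\item Part 3. Let $\rho\ge0$ be continuous, tame and not convex, and let it tend to its supremum at infinity. Then $\inf_X\frac1n\sum_i\rho(A_iX-b_i)$ is NP-hard to approximate within some additive constant.
\item Part 4. Consider $\frac1{2n}(\|\exp(Ax)-b\|_2^2+\|\diag(w)Ax\|_2^2)$ under the promise that $w_i^2\ge\lambda b_i^2$ for all $i$. It is convex if $\lambda\ge1/8$. For every $\lambda<1/8$, its infimum is NP-hard to approximate within some additive constant.
\end{itemize}
\end{corollary}
\begin{proof}
{\bf Proof of Part 1.} Apply Part 4 of Theorem~\ref{thm:formal} with the tests of Lemma~\ref{lem:relu}. The reduction preserves the distribution of labels.

{\bf Proof of Part 2.} Risk at most $1$ forces $\|A_iX\|^2\le1+\sqrt n$, so we may take $B=2n$. Apply Lemma~\ref{lem:quad} and Parts 3 and 4 of Theorem~\ref{thm:formal}.

{\bf Proof of Part 3.} A continuous function that is not convex violates midpoint convexity, and by continuity it does so at a rational midpoint $o$. Set all $b_i=-o$, and apply Lemma~\ref{lem:mest} and Part 4 of Theorem~\ref{thm:formal}.

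{\bf Proof of Part 4.} The row loss $\rho(z)=\frac12(e^z-b)^2+\frac12w^2z^2$ satisfies
\begin{align*}
\rho''(z)=2e^{2z}-be^z+w^2=2(e^z-b/4)^2+w^2-b^2/8.
\end{align*}
This is the completion of squares from \cite{lsz23}, with the sharp constant. It gives convexity for $\lambda\ge1/8$.

For $\lambda<1/8$, take $b=4$ and a rational $w\ne0$ with $16\lambda\le w^2<2$. Then $\rho$ is tame and tends to infinity, and $\rho''(0)<0$. So Lemma~\ref{lem:mest} applies with $o=0$, and Part 4 of Theorem~\ref{thm:formal} gives the hardness.
\end{proof}

\end{document}
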